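\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ncut}{\mathrm{NCut}}
\newcommand{\nmod}{\mathrm{NMod}}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\E}{\mathbb{E}}

\title{The Clusterability Threshold for Normalized Modularity\\
in Edge-Weighted Graphs Is Two,\\ under Randomized Almost-ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Łącki, Mirrokni and Sohler gave a linear-time constant approximation for normalized modularity in simple graphs whose optimal normalized associations is at least a large constant $T$. We study how small $T$ can be. For edge-weighted graphs we show that, assuming the randomized Almost-Exponential Time Hypothesis, a polynomial-time constant approximation exists if and only if $T>2$. Under this hypothesis one cannot even distinguish normalized associations $2-\epsilon$ from the trivial value $1$, which also rules out a $(1/2+\epsilon)$-approximation for edge-weighted normalized associations. For $1<T\le 2$ we give an $n^{O(\log n)}$-time algorithm, which is optimal for edge-weighted graphs under the Strongish Planted Clique Hypothesis. The latter hypothesis also excludes linear time in simple graphs when $T$ is close to $1$.
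\end{abstract}

\section{Introduction}
Guarantees for graph clustering often rely on a promise that the input has some cluster structure. A basic question about such a guarantee is how far the promise can be weakened, and at what cost in running time.

We consider this question for normalized associations~\cite{SM00,YS03} and normalized modularity~\cite{Bol11}. A single cluster has normalized associations $1$, and normalized modularity is proportional to the excess over this trivial value. Łącki, Mirrokni and Sohler~\cite{LMS22} gave a linear-time $1/168$-approximation for normalized associations in simple graphs. They deduced a constant approximation for normalized modularity, under the promise that the optimal normalized associations is at least a constant $T>168$.

Both objectives were originally defined for edge-weighted graphs. In that setting some promise is known to be necessary. Dinh, Li and Thai~\cite{DLT15} proved that it is NP-hard to decide whether a multigraph has positive modularity, and this is the same as deciding whether its optimal normalized associations exceeds $1$. Their theorem provides no constant gap, so it leaves open every fixed $T>1$. For a different notion of community, Rubinstein~\cite{Rub17} proved quasi-polynomial lower bounds at every constant gap.

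In this paper we locate the threshold for edge-weighted graphs at $T=2$, under either of two hardness assumptions. Above the threshold it is enough to look at stars and triangles. At and below it, the problem is as hard as telling a large clique from a graph without small bicliques. We also prove a conditional lower bound on the running time in simple graphs.

\subsection{Objective Definition}
An \emph{edge-weighted graph} $G=(V,E)$ has $n$ vertices, $m$ edges, no loops, and a positive integer weight $a_{uv}$ on each edge. We set $a_{uv}=0$ for other pairs. We may also be given positive integer vertex weights $w_v$. All weights are bounded by a polynomial in $n$, so $G$ can be viewed as a multigraph. It is \emph{simple} if all edge weights are $1$.

For $C\subseteq V$, let $e(C)$ be the total weight of the edges inside $C$, let $a(u,C)=\sum_{v\in C}a_{uv}$, and let $w(C)=\sum_{v\in C}w_v$. We extend other vertex functions to sets in the same way. We write $\deg(u)=a(u,V)$, $\vol(C)=\sum_{v\in C}\deg(v)$ and $\mu(C)=\vol(C)/\vol(V)$. A \emph{clustering} is a partition of $V$, and a \emph{partial clustering} is a partition of a subset of $V$.

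\begin{definition}
The quality of a nonempty set $C$ and of a (partial) clustering $\mathcal C$ are
\[
q_w(C)=\frac{2e(C)}{w(C)},\qquad Q_w(\mathcal C)=\sum_{C\in\mathcal C}q_w(C).
\]
The maximum of $Q_w$ over all clusterings of $G$ is denoted by $\Opt_w(G)$.
\end{definition}

This is the objective of~\cite{LMS22} with $\lambda=0$. When $w=\deg$ we drop the subscript and assume that there are no isolated vertices. Then $Q$ is the \emph{normalized associations}, and the \emph{normalized modularity} is
\[
\nmod(\mathcal C)=\sum_{C\in\mathcal C}\frac1{\vol(C)}\left(\frac{2e(C)}{\vol(V)}-\mu(C)^2\right)=\frac{Q(\mathcal C)-1}{\vol(V)}.
\]
We call $G$ \emph{$T$-clusterable} if $\Opt(G)\ge T$. Equivalently, for some $k$ there is a clustering into $k$ clusters with normalized cut $\ncut(\mathcal C)\le k-T$. This is the condition in~\cite[Theorem~2]{LMS22}.

Our algorithms are deterministic. Their running times count arithmetic operations and hide constants that depend on $T$. Our lower bounds apply to randomized approximation algorithms that succeed with constant probability, and hence also to guarantees in expectation. Logarithms are binary, and ``w.h.p.'' means with probability $1-o(1)$.

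\subsection{Our Results}
We use two hardness assumptions.
\begin{itemize}
\item \emph{Randomized Almost-ETH} states that for no constant $\gamma>0$ can 3SAT on $n$ variables be solved in randomized time $O(2^{n^{1-\gamma}})$. It is the randomized form of the weakening of the Exponential Time Hypothesis proposed by Manurangsi~\cite{Man26}.
\item The \emph{Strongish Planted Clique Hypothesis} (SPCH)~\cite{MRS21} states that for some constants $\gamma\in(0,1/2)$ and $c_0>0$, no randomized $O(n^{c_0\log n})$-time algorithm distinguishes $\mathcal G(n,1/2)$ from $\mathcal G(n,1/2)$ with a planted $\lceil n^\gamma\rceil$-clique, with error at most $1/3$.\footnote{The formal statement in~\cite{MRS21} excludes time $n^{o(\log n)}$. We need the fixed constant $c_0$ only for Theorem~\ref{thm:simple}.}
\end{itemize}
Our main result is the following gap.

\begin{theorem}\label{thm:gap}
Let $\epsilon>0$. Assuming randomized Almost-ETH, no randomized polynomial-time algorithm distinguishes edge-weighted graphs with $\Opt(G)\ge2-\epsilon$ from those with $\Opt(G)=1$. Assuming SPCH, no randomized $n^{o(\log n)}$-time algorithm does.
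\end{theorem}

\paragraph{Normalized modularity.}
The constant $2$ in Theorem~\ref{thm:gap} is best possible.

\begin{theorem}\label{thm:nmod}
Fix $T>1$. On $T$-clusterable edge-weighted graphs, normalized modularity can be approximated within a constant factor, depending only on $T$, in time
\begin{enumerate}[(a)]
\item $O(m\log^2n)$ if $T>1+3/\sqrt8\approx2.061$,
\item $O(m^{3/2})$ if $T>2$,
\item $n^{O(\log n)}$ for every $T>1$.
\end{enumerate}
If $T\le2$, no constant factor is achievable on these graphs in polynomial time assuming randomized Almost-ETH, or in time $n^{o(\log n)}$ assuming SPCH.
\end{theorem}

Part (a) lowers the constant of~\cite{LMS22} from $168$ to about $2.061$, at the cost of a $\log^2 n$ factor in time. Part (c) explains why we do not prove NP-hardness in Theorem~\ref{thm:gap}: that would place NP in quasi-polynomial time.

\paragraph{Normalized associations.}
The same tools bound the best approximation ratio within a factor of two.

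\begin{theorem}\label{thm:nassoc}
Let $\epsilon>0$. On edge-weighted graphs, $Q_w$ has a polynomial-time $(1/4-\epsilon)$-approximation. Assuming randomized Almost-ETH or SPCH, it has no polynomial-time $(1/2+\epsilon)$-approximation, even for $w=\deg$.
\end{theorem}

\paragraph{Simple graphs.}
The algorithms above apply to simple graphs, but the lower bounds need edge weights. For simple graphs we show that the exponent of the running time must grow as $T$ approaches $1$.

\begin{theorem}\label{thm:simple}
Assuming SPCH, there are constants $c>0$ and $T_0>1$ with the following property. For every $T\in(1,T_0]$, no $O(n^{c/\sqrt{T-1}})$-time algorithm approximates normalized modularity within a constant factor on $T$-clusterable simple graphs.
\end{theorem}

In particular, under SPCH the linear-time guarantee of~\cite{LMS22} does not extend to all $T>1$.

\section{Basic Properties of the Objective}\label{sec:basic}
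Define the \emph{gain} of a set as $g(C)=q(C)-\mu(C)$. Every clustering satisfies $Q(\mathcal C)-1=\sum_{C\in\mathcal C}g(C)$. We start with a standard symmetry of modularity.

\begin{lemma}\label{lem:complement}
If $S$ and $\bar S=V\setminus S$ are nonempty, then $\mu(S)g(S)=\mu(\bar S)g(\bar S)$.
\end{lemma}
\begin{proof}
Both sides equal $\mu(S)\mu(\bar S)-\sum_{u\in S}a(u,\bar S)/\vol(V)$.
\end{proof}

Thus $\Opt(G)=1$ exactly when no set has positive gain. This is also exactly when no clustering has positive modularity $\sum_C\mu(C)g(C)$.

Next we show that stars and triangles control all clusters up to a factor of $2$. Subgraphs need not be induced. For a subgraph $D$, the quantity $e(D)$ counts only the edges of $D$, and $q_w(D)=2e(D)/w(D)$. Let $\beta=3/\sqrt8-1<0.061$ and $\phi(x)=\min\{\beta,x^2/2\}$.

\begin{lemma}\label{lem:stars}
Consider nonnegative real edge weights and $z:V\to\mathbb R_{>0}$ such that $2e(D)\le z(D)^2$ for every star $D$.
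\begin{enumerate}[(i)]
\item If $u\notin U$ and $z_v\le z_u$ for all $v\in U$, then $a(u,U)\le z_u^2/2+\sum_{v\in U}(2+\phi(z_v/z_u))z_uz_v$.
\item Every set $C$ satisfies $2e(C)\le(2+\beta)z(C)^2$.
\item If also $2e(D)\le z(D)^2$ for every triangle $D$, then every set $C$ satisfies $2e(C)\le2z(C)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For every $X\subseteq U$ the assumption gives
\begin{equation}\label{eq:star}
a(u,X)\le\tfrac12(z_u+z(X))^2=2z_uz(X)+\tfrac12(z_u-z(X))^2.
\end{equation}
If $z(U)\le z_u$, we take $X=U$ and are done. Otherwise, sort $U$ by nonincreasing $z$. Let $P$ be the longest prefix with $z(P)\le z_u$, and let $v$ be the next vertex. Then $z_v\le z(P)\le z_u<2z(P)$, so $\xi=z_v/z(P)$ is at most $\min\{1,2z_v/z_u\}$.

The ratios $z_u/z(P)$ and $z(P\cup\{v\})/z_u$ are at least $1$ and have product $1+\xi$. Let $r\le\sqrt{1+\xi}$ be the smaller one, and let $X\in\{P,P\cup\{v\}\}$ be the corresponding set. By~\eqref{eq:star},
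\[
a(u,X)\le\left(2+\frac{(r-1)^2}{2r}\right)z_uz(X),\qquad\text{where}\quad\frac{(r-1)^2}{2r}\le\min\{\beta,\xi^2/8\}\le\phi(z_v/z_u).
\]
The function $\phi$ is nondecreasing, and $z$ is at least $z_v$ on $X$. So $a(u,X)$ is at most the part of the claimed sum indexed by $X$. We finish by induction on $U\setminus X$.

(ii) Sort $C$ by nonincreasing $z$, apply (i) to each vertex and the set of later vertices, and sum.

(iii) The edges on any three vertices form a star or a triangle, so every set $X$ of at most three vertices has $2e(X)\le z(X)^2$. Let $B_i=\{v\in C:2^i\le z_v<2^{i+1}\}$, and put $b_i=|B_i|$, $Z_i=z(B_i)$ and $S_i=\sum_{v\in B_i}z_v^2$. Summing $(z_v-2^i)(2^{i+1}-z_v)\ge0$ gives $S_i+2b_i4^i\le3\cdot2^iZ_i$. By the AM--GM inequality, $b_iS_i\le\frac98Z_i^2$.

If $b_i\ge3$, summing over all triples in $B_i$ gives
\[
2(b_i-2)e(B_i)\le\tbinom{b_i-1}2S_i+(b_i-2)(Z_i^2-S_i).
\]
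Hence $2e(B_i)+S_i\le Z_i^2+b_iS_i/2\le\frac{25}{16}Z_i^2$, and this holds for $b_i\le2$ as well. Applying (i) to each $u\in B_i$ with $U=\bigcup_{j<i}B_j$, we get
\[
2e(C)\le\frac{25}{16}\sum_iZ_i^2+\sum_{j\ge1}\bigl(4+2\phi(2^{1-j})\bigr)\sum_iZ_iZ_{i-j}.
\]
We have $\sum_iZ_iZ_{i-j}\le\sum_iZ_i^2$ and $\sum_{j\ge1}\phi(2^{1-j})\le2\beta+\frac1{24}<\frac16$. The right-hand side is therefore at most $(\frac{25}{16}+\frac13)\sum_iZ_i^2+4\sum_{j<i}Z_iZ_j\le2z(C)^2$.
\end{proof}

\begin{corollary}\label{cor:prices}
Let $y:V\to\mathbb R_{>0}$. If $q_w(D)\le y(D)$ for all stars $D$, then $q_w(C)\le(2+\beta)y(C)$ for all nonempty $C$. If it also holds for all triangles $D$, then $q_w(C)\le2y(C)$.
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:stars} to $z=(\tau w+y/\tau)/2$, where $\tau=\sqrt{y(C)/w(C)}$. Every $D$ satisfies $z(D)^2\ge w(D)y(D)$, with equality for $D=C$.
\end{proof}

\section{Lower Bounds}
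Our construction makes the factor $2$ of Lemma~\ref{lem:stars} tight. We split the vertices into many \emph{levels} with rapidly growing weights, and give an edge $uv$ between different levels the weight $2w_uw_v$. A clique $S$ with equal weight on all levels has $2e(S)\approx2w(S)^2$. In any set $S$, the edges at the heaviest level contribute at most $w(S)^2$ to $2e(S)$. Every other level needs many vertices in order to matter, so any further contribution reveals a large biclique.

The reduction has three steps. We first turn one clique into many cliques that cover almost all vertices. We then introduce the levels. Finally, we turn vertex weights into degrees.

We start from a version of the clique versus biclique problem of~\cite{CCK17}. An instance of $\mathrm{CB}(\delta)$ is a simple graph $H$ on $N$ vertices, with integers $k,t$ such that $\log^6N\le k\le N$ and $2\le t\le\delta\log k$. In a \emph{yes-instance}, $H$ has a $k$-clique. In a \emph{no-instance}, $H$ has no $K_{t,t}$ subgraph. The next two lemmas are proved in Appendix~\ref{app:omitted}.

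\begin{lemma}\label{lem:cb}
Let $\delta>0$. The problem $\mathrm{CB}(\delta)$ cannot be solved in randomized polynomial time assuming randomized Almost-ETH, or in randomized time $N^{o(\log N)}$ assuming SPCH.
\end{lemma}

\begin{lemma}\label{lem:cover}
There is a randomized polynomial-time algorithm that maps a simple graph $H$ on $N$ vertices to a simple graph $F$ on $M=N^{10}$ vertices, such that each of the following holds w.h.p.
\begin{enumerate}[(i)]
\item The maximum degree of $F$ is at most $2N^2$.
\item If $H$ has a $k$-clique, where $k\to\infty$, then all but $o(M)$ vertices of $F$ can be partitioned into cliques of size at least $k^{2/3}$.
\item If $t\ge2$ and $H$ has no $K_{t,t}$, then neither does $F$.
\item Let $d,s$ be constants. If every set $S$ of at most $s$ vertices of $H$ spans at most $d|S|$ edges, then every set $S$ of at most $s$ vertices of $F$ spans at most $3d|S|$ edges.
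\end{enumerate}
\end{lemma}

We now introduce the levels. Fix an integer $L\ge8$, and let $B=6L^3$ and $\delta=1/(3L\log B)$.

\begin{lemma}\label{lem:levels}
There is a randomized polynomial-time algorithm that maps an instance of $\mathrm{CB}(\delta)$ to an edge-weighted graph $J$ with vertex weights $w$ and $a_{uv}\le2w_uw_v$, such that w.h.p.
\begin{enumerate}[(i)]
\item for a yes-instance, $\Opt_w(J)\ge2(1-2/L)\,w(V(J))$;
\item for a no-instance, $2e(S)\le(1+1/L)\,w(S)^2$ for all $S\subseteq V(J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ be given by Lemma~\ref{lem:cover}, and let $\Lambda=B^t$. The choice of $\delta$ gives $\Lambda^L\le k^{1/3}$. Independently assign each vertex of $F$ to level $j\in\{1,\dots,L\}$ with probability $\Lambda^{-j}$, and delete it with the remaining probability. A vertex on level $j$ gets weight $\Lambda^j$. Keep the edges $uv$ of $F$ between different levels, with weight $2w_uw_v$. This defines $J$.

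(i) Let $X$ be $V(F)$ or one of the cliques from Lemma~\ref{lem:cover}(ii). The expected number of vertices of $X$ on each level is at least $k^{1/3}\ge\log^2N$. By the Chernoff and union bounds, w.h.p.\ every level of every such $X$ has weight $(1\pm o(1))|X|$. So $w(V(J))=(1\pm o(1))LM$, and the surviving part of a clique $X$ has quality
\[
(1\pm o(1))\frac{2L(L-1)|X|^2}{L|X|}=(1\pm o(1))\,2(L-1)|X|.
\]
Summing over the cliques gives $\Opt_w(J)\ge(2-2/L-o(1))\,w(V(J))$.

(ii) Let $S$ be nonempty and let $s=w(S)$. Let $i$ be the highest level that meets $S$, and let $x$ be the weight of $S$ on this level. The edges with an endpoint on level $i$ contribute at most $4x(s-x)\le s^2$ to $2e(S)$.

On a level $j<i$ the set $S$ has at most $n_j=s/\Lambda^j$ vertices. Since $s\ge\Lambda^i$, we have $n_j\ge\Lambda$. By the K\H{o}v\'ari--S\'os--Tur\'an theorem~\cite{KST54}, a bipartite graph with no $K_{t,t}$ and with sides of sizes at most $n_j$ and $n_{j'}$ has at most
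\[
(t-1)^{1/t}n_jn_{j'}^{1-1/t}+(t-1)n_{j'}\le n_jn_{j'}\left(\frac2B+\frac t{B^t}\right)\le\frac{3n_jn_{j'}}B
\]
edges. Each edge between levels $j,j'<i$ has weight $2\Lambda^{j+j'}$, so those inside $S$ have total weight at most $6s^2/B$. Hence $2e(S)\le s^2+2\binom L2\cdot6s^2/B\le(1+1/L)s^2$.
\end{proof}

To turn weights into degrees, we join many copies of $J$ by edges that make the degrees nearly proportional to $w$. One extra vertex absorbs the discrepancy. By Lemma~\ref{lem:complement} we only have to check the sets that avoid this vertex, which is how we obtain an optimum of exactly $1$.

\begin{lemma}\label{lem:degrees}
Let $J$ be as in Lemma~\ref{lem:levels}, and let $L'\in\{L,L+8\}$. One can construct in polynomial time an edge-weighted graph $G$ with the following properties. If $J$ satisfies the inequality in (i), then $\Opt(G)\ge2(1-4/L)L'/L$. If $J$ satisfies the inequalities in (ii), then $\Opt(G)\le1+10/L$, and moreover $\Opt(G)=1$ when $L'=L$.
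\end{lemma}

\begin{proof}
Let $W=w(V(J))$ and $\Delta=L(L+1)^2W$. Take $L^2$ disjoint copies of $J$ and multiply their edge weights by $L'$. Join every two vertices $u,v$ in different copies by an edge of weight $(L+1)w_uw_v$.

The edges from a vertex $v$ to the other copies have total weight $(L+1)(L^2-1)Ww_v=(1-1/L)\Delta w_v$. Its edges within its own copy have total weight at most $2L'Ww_v<\Delta w_v/L$. Add a vertex $h$, and join it to each $v$ with the weight that makes $\deg(v)=\Delta w_v$. This defines $G$. We have $0<a_{hv}\le\deg(v)/L$, and therefore
\begin{equation}\label{eq:vol}
\vol(V)\le(1+1/L)\,\Delta L^2W=\Delta^2/(L+1).
\end{equation}

Suppose that (i) holds. A set $C$ within one copy has quality $L'q_w(C)/\Delta$ in $G$, where $q_w$ is measured in $J$. Using an optimal clustering of $J$ in each copy gives
\[
\Opt(G)\ge\frac{L^2L'}{\Delta}\cdot2\Bigl(1-\frac2L\Bigr)W=2\Bigl(1-\frac2L\Bigr)\frac{L^2}{(L+1)^2}\cdot\frac{L'}L\ge2\Bigl(1-\frac4L\Bigr)\frac{L'}L.
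\]

Suppose that (ii) holds. Let $S$ be a nonempty set with $h\notin S$, and let $S_r$ be its part in the $r$-th copy. Then
\[
2e(S)\le L'\Bigl(1+\frac1L\Bigr)\sum_rw(S_r)^2+2(L+1)\sum_{r<r'}w(S_r)w(S_{r'})\le\frac{L'}L(L+1)w(S)^2.
\]
Since $\vol(S)=\Delta w(S)$, inequality~\eqref{eq:vol} gives $q(S)\le(L'/L)\mu(S)$. Adding $h$ to $S$ raises the quality by at most $2/L$, and $q(\{h\})=0$. Hence $\Opt(G)\le L'/L+2/L\le1+10/L$. If $L'=L$, no set avoiding $h$ has positive gain. By Lemma~\ref{lem:complement} no set containing $h$ has positive gain either, so $\Opt(G)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap} and of the lower bounds in Theorems~\ref{thm:nmod} and~\ref{thm:nassoc}]
Combine Lemmas~\ref{lem:cb}, \ref{lem:levels} and~\ref{lem:degrees}. W.h.p.\ the graph $G$ has $N^{\Theta(1)}$ vertices and weights at most $N^{O(1)}$. Taking $L'=L\ge8/\epsilon$ proves Theorem~\ref{thm:gap}. For $\epsilon\le1/2$ we have $(1/2+\epsilon)(2-\epsilon)>1$, so a $(1/2+\epsilon)$-approximation of $Q$ would distinguish its two cases.

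Now suppose that normalized modularity has an $\alpha$-approximation on $T$-clusterable graphs, where $T\le2$. Take $L>10/\alpha$ and $L'=L+8$. For a yes-instance, $\Opt(G)\ge2(1-4/L)(1+8/L)\ge2$, so the algorithm finds a clustering with $Q\ge1+\alpha$ within its time bound. For a no-instance there is no such clustering. This solves $\mathrm{CB}(\delta)$.
\end{proof}

\subsection{Simple Graphs}
In a simple graph we cannot use levels. Instead we join $F$ to a large clique, which cancels the gain of the sparse parts of $F$. We need the following analysis of the randomized graph product.

\begin{lemma}[{\cite[Lemmas 4 and 5]{MRS21}}, with $k=\ell$]\label{lem:mrs}
Let $\gamma\in(0,1)$, let $\ell\ge20$ be an integer with $\ell^2\le\nu^{0.99\gamma}$, and let $N=\lceil10\ell\nu^{(1-\gamma)\ell}\rceil$. In randomized time polynomial in $N$ and $\nu$, one can map a $\nu$-vertex graph to an $N$-vertex graph $H$ such that each of the following holds with probability at least $0.9$. If the input has an $\lceil\nu^\gamma\rceil$-clique, then $H$ has an $\ell$-clique. If the input is drawn from $\mathcal G(\nu,1/2)$, then every set $S$ of at most $\ell$ vertices of $H$ spans at most $10^7|S|\log\nu/(\gamma^2\ell)$ edges.
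\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:simple}]
Suppose that an $\alpha$-approximation with the stated running time exists. Let $d$ be the largest integer for which $\kappa=12d$ satisfies $1/(\kappa(\kappa+1))>T-1$. For $T$ close to $1$ we have $d=\Theta(1/\sqrt{T-1})$. Fix an integer $s>(\kappa+2)/(\alpha(T-1))$.

Given a planted clique instance on $\nu$ vertices, apply Lemma~\ref{lem:mrs} with $\ell=\lceil10^7\log\nu/(\gamma^2d)\rceil$, and then Lemma~\ref{lem:cover}. Form $G$ from the resulting graph $F$ by adding a clique $K$ of $\kappa M$ new vertices, each adjacent to all of $F$. Up to factors $1\pm o(1)$, the degrees in $G$ are $\kappa M$ on $F$ and $(\kappa+1)M$ on $K$, and $\vol(V)$ is $PM^2$, where $P=\kappa(\kappa+2)$. In each of the two cases below we condition on the conclusions of both lemmas, which hold with probability at least $0.9-o(1)$.

In the planted case, take $K$ and the cliques of Lemma~\ref{lem:cover}(ii) as clusters. For large $\nu$ this gives
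\[
\Opt(G)\ge\frac\kappa{\kappa+1}+\frac1\kappa-o(1)=1+\frac1{\kappa(\kappa+1)}-o(1)\ge T.
\]

In the random case, consider a cluster $C$ made of $x$ vertices of $K$ and a set $S$ of $b$ vertices of $F$. Let $\psi=\min\{b(b-1),\kappa b/2\}$. If $b\le s$, Lemma~\ref{lem:cover}(iv) gives $2e(S)\le\psi$. If $b>s$, averaging over the $s$-subsets of $S$ gives $2e(S)\le\kappa b^2/s$. We claim that
\[
\psi\le x+(x-\kappa b)^2/P.
\]
Over real $x$, the right-hand side is minimized at $x=\kappa b-P/2$, with value $\kappa b-P/4$. If $b\ge(\kappa+2)/2$, this value is at least $\kappa b/2$. Otherwise the minimizer is negative, and for $x\ge0$ the right-hand side is at least $\kappa b^2/(\kappa+2)\ge b(b-1)$. This proves the claim. It follows that
\[
2e(C)=x^2-x+2xb+2e(S)\le x^2+2xb+\frac{(x-\kappa b)^2}P+\frac{\kappa b^2}s=\frac{((\kappa+1)x+\kappa b)^2}P+\frac{\kappa b^2}s.
\]
The first term on the right is $(1\pm o(1))\vol(C)^2/\vol(V)$, and the second is at most $(\kappa+2)/s$ times the first. So $q(C)\le(1+(\kappa+2)/s+o(1))\mu(C)$ uniformly in $C$. For large $\nu$ we get $\Opt(G)<1+\alpha(T-1)$.

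The approximation algorithm thus distinguishes the two cases. As $N=\nu^{O((\log\nu)/d)}$, the total time is $N^{O(1+cd)}=\nu^{O((1/d+c)\log\nu)}$, where the constants in the exponents depend only on $\gamma$. This contradicts SPCH if $c$ and $T_0-1$ are small enough.
\end{proof}

\section{Constant-factor Approximation Algorithms}
Our algorithms maintain positive vertex \emph{prices} $y$, which stay between $n^{-O(1)}$ and $n^{O(1)}$. A nonempty subgraph $D$ is \emph{profitable} if $q_w(D)\ge y(D)$. The prices are \emph{$\rho$-feasible} if $q_w(C)\le\rho\,y(C)$ for all nonempty $C$. In that case $\Opt_w(G)\le\rho\,y(V)$. We fix a small rational constant $\eta\in(0,1/4]$ and use two routines to find profitable subgraphs.

\begin{lemma}\label{lem:findstar}
Given a vertex $u$ with $d$ neighbors, in time $O(d\log n)$ one can find a profitable star with center $u$, or certify that every star $D$ with center $u$ has $q_w(D)\le(1+\eta)^2y(D)$.
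\end{lemma}

\begin{proof}
For each power $W$ of $1+\eta$ in $[w_u,(1+\eta)w(V)]$, form a knapsack instance with capacity $W-w_u$. A neighbor $v$ is an item of size $w_v$ and profit $2a_{uv}/W-y_v$, and items of nonpositive profit are dropped. We solve this instance within a factor $1+\eta$ in time $O(d)$~\cite{Law79}. Any solution of profit at least $y_u$ gives a profitable star. Conversely, let $q_w(D)>(1+\eta)^2y(D)$ and $w(D)\le W\le(1+\eta)w(D)$. Then the leaves of $D$ form a solution of profit at least $q_w(D)/(1+\eta)-y(D)+y_u\ge(1+\eta)y_u$, so we find a profitable star.
\end{proof}

\begin{lemma}\label{lem:findset}
In time $n^{O(\log n)}$ one can find a profitable subgraph, or certify that the prices are $(1+\eta)^2(1+5\eta)$-feasible.
\end{lemma}

Lemma~\ref{lem:findset} is proved in Appendix~\ref{app:omitted}. To \emph{insert} a subgraph into a partial clustering, we remove its vertices from their clusters and make them a new cluster. The \emph{share} of a vertex $v$ in a subgraph $D$ is $s_D(v)=2\deg_D(v)/w(D)$, where $\deg_D$ is the weighted degree in $D$. The shares sum to $2q_w(D)$. Deleting vertices from $D$ lowers its quality by at most the sum of their shares, since the denominator can only decrease. (The empty set has quality $0$.)

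\begin{proof}[Proof of the algorithmic part of Theorem~\ref{thm:nassoc}]
Let $\theta=\eta\,q_w(V)/n$. Maintain a clustering $\mathcal C$, and set $y_v=s_{G[C]}(v)+\theta$ for $v\in C\in\mathcal C$. While Lemma~\ref{lem:findstar} finds a profitable star or there is a profitable triangle, insert it and recompute the prices. Each insertion increases $Q_w(\mathcal C)$ by at least $\theta$, so there are polynomially many. At the end, Corollary~\ref{cor:prices} applied to $(1+\eta)^2y$ gives
\[
\Opt_w(G)\le2(1+\eta)^2y(V)\le2(1+\eta)^2\bigl(2Q_w(\mathcal C)+\eta\,\Opt_w(G)\bigr).
\]
The claim follows for small enough $\eta$.
\end{proof}

\subsection{Normalized Modularity}
From now on $w=\deg$. Used as a black box, Theorem~\ref{thm:nassoc} handles only $T>4$. To reach $T>2$ we use the fact that a partial clustering suffices, provided that its quality is large compared with its volume.

\begin{lemma}\label{lem:complete}
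Let $\mathcal P$ be a partition of a nonempty set $U\subseteq V$ with $A=Q(\mathcal P)\ge(1+\eta)\mu(U)$. In linear time one can find a clustering $\mathcal C$ with $Q(\mathcal C)-1\ge\eta^2A/512$.
\end{lemma}

\begin{proof}
If $A\ge2$, any extension of $\mathcal P$ works, so assume $A<2$. Call $C\in\mathcal P$ \emph{good} if $g(C)\ge\eta q(C)/4$. A good cluster also has $g(C)\ge\eta\mu(C)/4$. The total gain of $\mathcal P$ is at least $\eta A/2$, so the good clusters have total gain at least $\eta A/4$.

If a good cluster $C$ has $\mu(C)\ge\eta/32$, output $\{C,V\setminus C\}$. By Lemma~\ref{lem:complement} the total gain is at least $g(C)\ge\eta^2/128$.

Otherwise, collect good clusters until their union $S$ has $\mu(S)\ge\eta/32$ or none remain. Output them together with $\bar S$. We have $\mu(S)\le\eta/16$, so by Lemma~\ref{lem:complement},
\[
g(\bar S)\ge-\mu(S)^2/\mu(\bar S)\ge-\eta\mu(S)/8.
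\]
This cancels at most half of the collected gain. Hence $Q(\mathcal C)-1\ge\min\{\eta^2/256,\eta A/8\}$.
\end{proof}

We build $\mathcal P$ by letting new clusters take vertices from old ones, at prices that pay twice for the damage. This follows the preemption idea used for weighted matching in data streams~\cite{FKM05}.

\begin{proof}[Proof of parts (a)--(c) of Theorem~\ref{thm:nmod}]
Start with $\mathcal P=\emptyset$ and $y_v=(1+\eta)\mu(\{v\})$. To \emph{accept} a profitable subgraph $D$, insert it into $\mathcal P$ and raise the price of each of its vertices $v$ by $2s_D(v)$. This raises $y(D)$ by $4q(D)\ge4y(D)$. Prices never decrease, so a certificate stays valid once it is obtained. The vertices of a profitable subgraph have prices at most $q(D)\le1$. The three algorithms differ in which subgraphs they accept.
\begin{enumerate}[(a)]
\item For each vertex $u$ in turn, accept the stars found by Lemma~\ref{lem:findstar} until it gives a certificate. The center has share $q(D)\ge y_u$, so each acceptance at least triples $y_u$. There are $O(\log n)$ calls per vertex, and the time is $O(m\log^2n)$. By Corollary~\ref{cor:prices}, the final prices are $\rho$-feasible for $\rho=(1+\eta)^2(2+\beta)$.
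\item Run (a). Then list all triangles in time $O(m^{3/2})$~\cite{CN85}, and accept each one that is profitable when listed. Afterwards every triangle has $q(D)\le y(D)$. The final prices are $\rho$-feasible for $\rho=2(1+\eta)^2$.
\item Accept the subgraphs found by Lemma~\ref{lem:findset} until it gives a certificate. Each acceptance multiplies some price not exceeding $1$ by at least $5$, so there are $O(n\log n)$ calls. Here $\rho=(1+\eta)^2(1+5\eta)$.
\end{enumerate}
In each case we can choose $\eta$ so that $\rho(1+\eta)<T$.

Let $U$ be the set covered by the final $\mathcal P$, let $A=Q(\mathcal P)$, and let $\Sigma$ be the total quality of the accepted subgraphs. Whenever a vertex $v$ is removed from the cluster created by $D$, record a loss of $s_D(v)$. If $R$ is the total loss, then $A\ge\Sigma-R$. At the moment of such a removal, $y_v\ge(1+\eta)\mu(\{v\})+2s_D(v)$. Summing the profitability conditions of all accepted subgraphs therefore gives
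\[
\Sigma\ge(1+\eta)\mu(U)+2R.
\]
It follows that $A\ge(1+\eta)\mu(U)$ and $A\ge\Sigma/2$. The final prices sum to $1+\eta+4\Sigma$, so $\Opt(G)\le\rho(1+\eta+8A)$. Since $\Opt(G)\ge T$,
\[
A\ge\frac1{8\rho}\left(1-\frac{\rho(1+\eta)}T\right)\Opt(G).
\]
Lemma~\ref{lem:complete} now gives a clustering with $Q(\mathcal C)-1\ge\alpha\,\Opt(G)\ge\alpha(\Opt(G)-1)$, where $\alpha>0$ depends only on $T$.
\end{proof}

\section{Conclusion}
Assuming randomized Almost-ETH, normalized modularity in $T$-clusterable edge-weighted graphs has a polynomial-time constant approximation exactly when $T>2$. Assuming SPCH, the time needed for $1<T\le2$ is $n^{\Theta(\log n)}$. We have not determined the best polynomial-time ratio for edge-weighted normalized associations, which under either assumption lies between $1/4$ and $1/2$. We also do not know whether near-linear time suffices for every $T>2$.

\appendix
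\section{Omitted Proofs}\label{app:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:cb}]
\emph{Almost-ETH.} Let $\sigma=2^{-(\log N)^{3/4}/3}$. Manurangsi~\cite[Theorem~1]{Man26} shows that under Almost-ETH no polynomial-time algorithm, given an $N$-vertex graph $H_0$ and an integer $k_0$, distinguishes the following cases: $H_0$ has a $k_0$-clique, or every $k_0$ vertices span at most $\sigma^3\binom{k_0}2$ edges. The proof is a deterministic reduction from 3SAT, so the same holds for randomized algorithms under randomized Almost-ETH. We may assume $k_0\ge1/\sigma$, since for $2\le k_0<1/\sigma$ the graph has no edges in the second case.

Let $k=\lfloor\sigma^{-1/2}/2\rfloor$, $s=\lceil\log N/\log(1/\sigma)\rceil$ and $t=4s^2$. Then $t=O(\sqrt{\log N})$ and $\log k=\Theta(\log^{3/4}N)$, so these parameters are valid for large $N$. Keep each vertex independently with probability $\pi=2k/k_0$, and obtain $H$ by deleting the edges at all other vertices. In the first case, $H$ has a $k$-clique w.h.p.

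For the second case we use a fingerprint argument in the style of~\cite{KW82}. Call a vertex \emph{dense for} a set $Y$ if it has at least $\sigma|Y|$ neighbors in $Y$ in the graph $H_0$. If $|Y|\ge\sigma k_0$, then fewer than $\sigma k_0$ vertices are dense for $Y$. Otherwise, take $b=\lceil\sigma k_0\rceil$ of them together with a random $b$-subset of $Y$. These are at most $2b\le k_0$ vertices, and in expectation they span at least $\sigma b^2/2>\sigma^3\binom{k_0}2$ edges, a contradiction.

Let $X,X'$ be the sides of a $K_{t,t}$ in $H_0$. Start with $Y=V(H_0)$. While some $x\in X$ is not dense for $Y$, intersect $Y$ with the neighborhood of $x$. We always have $X'\subseteq Y$, so this stops within $s$ steps. At the end, either $|Y|<\sigma k_0$, or $X$ is contained in the set of fewer than $\sigma k_0$ vertices that are dense for $Y$. In both cases one side lies in a set of size less than $\sigma k_0$, which is determined by $H_0$ and a sequence of at most $s$ vertices. The probability that any such set contains $t$ kept vertices is at most
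\[
(N+1)^s(\pi\sigma k_0)^t\le(N+1)^s\sigma^{2s^2}\le(N+1)^sN^{-2s}=o(1).
\]
So w.h.p.\ $H$ has no $K_{t,t}$.

\emph{SPCH.} We use a randomized graph product~\cite{BS92}. Consider a planted clique instance on $\nu$ vertices and a large constant $r$. The vertices of $H$ are the $N=\binom\nu r$ subsets of size $r$. Keep each independently with probability $\pi=\nu^{-\gamma r/2}$, and join two kept subsets if their union is a clique. Let $k=\lceil\nu^{\gamma r/3}\rceil$, $b=\lceil3\log\nu\rceil$ and $t=\lceil9b/(\gamma r)\rceil$. Then $t/\log k$ tends to $81/(\gamma r)^2$, which is less than $\delta$ for large $r$.

A planted clique contains $\Omega(\nu^{\gamma r/2})$ kept subsets in expectation, so w.h.p.\ $H$ has a $k$-clique. On the other hand, $\mathcal G(\nu,1/2)$ contains $K_{b,b}$ with probability at most $\nu^{2b}2^{-b^2}=o(1)$. If it does not, then in every biclique of $H$ the subsets on one side have a union of size less than $2b$. The probability that some set of $2b$ vertices contains $t$ kept subsets is at most $\nu^{2b}((2b)^r\pi)^t\le\nu^{2b-\gamma rt/3}=o(1)$. So w.h.p.\ $H$ has no $K_{t,t}$. Finally, $N^{o(\log N)}=\nu^{o(\log\nu)}$.
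\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Take a set of $M$ \emph{points}, and independent uniformly random injections $f_1,\dots,f_M$ from $V(H)$ to the points. The bipartite \emph{incidence graph} joins each index $\ell$ to the points in the image of $f_\ell$. Any $i$ prescribed incidences are all present with probability at most $(N/M)^i$. The expected number of cycles of length at most $8$ is therefore $O(N^8)$. W.h.p.\ at most $N^9$ indices lie on such cycles. Discard all indices that do, and let $F$ be the union of the remaining copies $f_\ell(H)$. The remaining incidence graph has girth at least $10$, so each edge of $F$ comes from exactly one copy.

(i) By the Chernoff bound, w.h.p.\ every point lies in at most $2N$ images.

(ii) Let $K$ be a $k$-clique of $H$. A point lies in fewer than $k/2$ of the $M$ sets $f_\ell(K)$ with probability at most $e^{-k/8}$. W.h.p.\ there are only $o(M)$ such points, and we set them aside. For any set $X$ of at least $4Mk^{-1/3}$ other points, the sum of $|X\cap f_\ell(K)|$ over the remaining indices is at least $2Mk^{2/3}-N^9k\ge Mk^{2/3}$. So $X$ contains a clique of size at least $k^{2/3}$. We remove such cliques greedily until fewer than $4Mk^{-1/3}$ points are left.

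(iii) A $4$-cycle of $F$ gives a closed walk $x_1\ell_1x_2\ell_2x_3\ell_3x_4\ell_4x_1$ in the incidence graph, with distinct points $x_i$. By the girth bound its edges form a tree, so each of them is traversed at least twice. Each point is visited once, which forces $\ell_1=\ell_2=\ell_3=\ell_4$. Any two adjacent edges of a $K_{t,t}$ lie on a common $4$-cycle. Hence every $K_{t,t}$ in $F$ lies in one copy of $H$.

(iv) For $1\le p\le s+s^2$, the expected number of subgraphs of the incidence graph with $p$ vertices and at least $1.2p$ edges is $O(M^p(N/M)^{1.2p})=o(1)$. So w.h.p.\ there are none. Let $|S|\le s$. Consider the $j\le s^2$ indices whose copies supply an edge inside $S$, and let $i$ be the number of incidences between them and $S$. Then $j\le i/2$ and $i\le1.2(|S|+j)$, so $i\le3|S|$. Applying the assumption on $H$ to each copy shows that $S$ spans at most $di\le3d|S|$ edges.
\end{proof}

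\begin{proof}[Proof of Lemma~\ref{lem:findset}]
We use stars to reduce to bounded edge weights, and then apply the sampling method of~\cite{LMM03,Bar18}. First run Lemma~\ref{lem:findstar} for every vertex. If it finds nothing, then $q_w(D)\le2y(D)$ for all stars $D$. Suppose that some set $C$ has $q_w(C)>(1+\eta)^2(1+5\eta)y(C)$. We make $n^{O(\log n)}$ guesses and show that one of them yields a profitable set. If none does, the prices are feasible as claimed.

Guess powers $W,Y$ of $1+\eta$ with $w(C)\le W\le(1+\eta)w(C)$ and $y(C)\le Y\le(1+\eta)y(C)$. Divide all edge weights by $WY$, and let $z_v=(w_v/W+y_v/Y)/2$. Then $z(S)^2\ge w(S)y(S)/(WY)$ for all $S$, so it suffices to find a set with $2e(S)>z(S)^2$. We have $z(C)\le1$ and $2e(C)>1+5\eta$, and every star satisfies $2e(D)\le2z(D)^2$.

Call $v$ \emph{light} if $z_v\le\eta$. Lemma~\ref{lem:stars}(i), applied to the weights $a/2$, gives $a(u,U)\le z_u^2+5z_uz(U)$ whenever $z_v\le z_u$ on $U$. Hence for every $u$,
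\[
\sum_{v:\,z_v\le z_u}\max\{0,a_{uv}-5z_uz_v\}\le z_u^2.
\]
Cap the weight of each edge $uv$ between light vertices at $5z_uz_v$. This lowers $e(C)$ by at most $\eta z(C)\le\eta$. From now on we use the capped weights, for which $2e(C)>1+3\eta$.

Guess the set $P$ of the at most $1/\eta$ vertices of $C$ that are not light. Below, $u$ and $v$ range over light vertices. For a vector $x$ with entries $x_v\in[0,1]$, let $p_v(x)=\sum_ua_{uv}x_u/z_v$. Let $x^*$ be the indicator vector of $C\setminus P$. Draw $u$ with probability $z_ux^*_u$, and draw nothing with the remaining probability. Then $p_v(x^*)$ is the expectation of $a_{uv}/(z_uz_v)\in[0,5]$, where an empty draw counts as $0$. By Hoeffding's inequality, some sequence of $O(\eta^{-2}\log n)$ draws has empirical means $\hat p_v$ with $|\hat p_v-p_v(x^*)|\le\eta$ for all $v$. Guess this sequence, and solve the linear program
\begin{align*}
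\text{maximize}\quad&2e(P)+\sum_vx_v\bigl(2a(v,P)+z_v\hat p_v\bigr)\\
\text{subject to}\quad&z(P)+\sum_vz_vx_v\le1,\qquad p_v(x)\ge\hat p_v-\eta\ \text{ and }\ 0\le x_v\le1\ \text{ for all }v.
\end{align*}
The vector $x^*$ is feasible and has value at least $2e(C)-\eta>1+2\eta$. Given an optimal $x$, form $S$ by adding each light vertex $v$ to $P$ independently with probability $x_v$. Then
\[
\E[2e(S)]=2e(P)+\sum_vx_v\bigl(2a(v,P)+z_vp_v(x)\bigr)>1+\eta,\qquad\E[z(S)^2]\le1+\sum_vz_v^2x_v\le1+\eta.
\]
The method of conditional expectations finds a set $S$ with $2e(S)>z(S)^2$. This inequality also holds for the uncapped weights, so $S$ is profitable.
\end{proof}

\end{document}
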